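\documentclass{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{propo}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{hyp}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}[theo]{Algorithm}
\newtheorem{rem}[theo]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The cost of idealized multilevel splitting with several reaction coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When $X$ can be sampled exactly conditionally on $X>x$, Adaptive Multilevel Splitting estimates $p=\PP(X>a)$ at cost $(\log p)^2-\log p$. We ask what the cost becomes when $X$ and the levels $x$ are vectors of $\R^d$. If the conditional hazard rates are at most one, $(\log p)^2$ can be as large as $(\sum_i a_i)^2$, and no fixed scalar reaction coordinate does better. We construct unbiased estimators which bring the cost down to $4\sum_i(a_i^2+a_i)$, with no independence or mixing assumption. This order is optimal among all unbiased algorithms. So is the constant $4$, which becomes $1$ for high thresholds. For a density proportional to $e^{-\beta V}$, with $V$ increasing in each variable, the optimal cost is equivalent, as $\beta\to\infty$, to $\beta^2$ times the squared distance from $0$ to $a$ in the metric $\sum_i(\partial_iV)^2dx_i^2$. In symmetric situations, this is $d$ times less than the cost of splitting.
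\end{abstract}

\maketitle

\section{Introduction}

Let $X=(X_1,\dots,X_d)$ be a random vector with law $\mu$, and let $a\in(0,\infty)^d$. Inequalities between vectors are understood coordinatewise. We wish to estimate
\[
p=\PP(X>a),
\]
the probability that $d$ quantities all exceed their thresholds. The following is assumed throughout.

\begin{hyp}\label{hyp:basic}
Each $X_i$ is positive and has a continuous distribution function, and $p>0$.
\end{hyp}

For $d=1$, Br\'ehier, Leli\`evre and Rousset \cite{BLR} studied the Adaptive Multilevel Splitting (AMS) algorithm of \cite{CG07} in the \emph{idealized setting}, where one can draw independent samples from
\[
\mu_x=\mathcal L(X\mid X>x),\qquad x\in[0,a].
\]
They measure the cost by the product of the relative variance and the expected number of samples, so that a relative error $\epsilon$ requires (cost)$/\epsilon^2$ samples when $\epsilon$ is small. With many particles, and a fixed number resampled at each iteration, this cost tends to
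\begin{equation}\label{eq:AMS}
(\log p)^2-\log p,
\end{equation}
to be compared with $(1-p)/p$ for direct Monte Carlo.

The idealized setting makes sense without change for $d\ge2$. The usual practice is then to merge the coordinates into one reaction coordinate, such as $\min_i X_i/a_i$, which gives \eqref{eq:AMS} again. No other scalar choice brings the cost below $(\log p)^2$ (Proposition~\ref{prop:scalar}). Yet every sample comes with $d$ overshoots $X_i-x_i$, and AMS uses only one function of them. Our question is whether the others can be put to use \emph{when nothing is known about the dependence between the coordinates}.

Some restriction is necessary, since the case $X_1=\dots=X_d$ is one-dimensional. We first consider a bound on the hazard rates.

\begin{hyp}\label{hyp:hazard}
For all $x\in[0,a]$, all $i$ and all $s\in[0,a_i-x_i]$, one has $\PP(X_i>x_i+s\mid X>x)\ge e^{-s}$.
\end{hyp}

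The rate $1$ is a normalization, because each coordinate may be reparametrized by an increasing bijection. The assumption allows strong dependence. It is stable under mixtures, and it holds for every smooth density $e^{-V}$ on $(0,\infty)^d$ with $\partial_iV\le1$. It implies $-\log p\le|a|_1=\sum_ia_i$, with equality for independent standard exponentials. If moreover $\partial_iV\ge\kappa>0$, then $-\log p\ge\kappa|a|_1$.

We obtain two main results. The first concerns the smallest cost $\C_{\max}(a)$ that an unbiased algorithm can guarantee for all the laws satisfying Assumption~\ref{hyp:hazard} (see Theorem~\ref{th:hazard}):
\begin{equation}\label{eq:main1}
\boxed{\;0.73\sum_{i=1}^d(a_i^2+a_i)\;\le\;\C_{\max}(a)\;\le\;4\sum_{i=1}^d(a_i^2+a_i).\;}
\end{equation}
Thus the one-dimensional costs \eqref{eq:AMS} add up, whereas for AMS it is their square roots that add up. For $a=(1,\dots,1)$, the worst-case cost falls from $d^2+d$ to at most $8d$. The constant $4$ cannot be lowered, and for high thresholds $\C_{\max}(a)\sim|a|_2^2=\sum_ia_i^2$.

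The second result gives the optimal cost $\C_{\rm loc}$ near a given law, at low temperature. If $\mu^\beta$ has a density proportional to $e^{-\beta V}$, with $\partial_iV$ bounded above and below by positive constants, then (see Theorem~\ref{th:geodesic})
\begin{equation}\label{eq:main2}
\boxed{\;\lim_{\beta\to\infty}\frac{\C_{\rm loc}(\mu^\beta)}{\beta^2}=\left(\inf_{\omega}\int_0^1\Big(\sum_{i=1}^d\partial_iV(\omega(t))^2\,\omega_i'(t)^2\Big)^{1/2}dt\right)^2,\;}
\end{equation}
where $\omega$ ranges over the paths from $0$ to $a$ in $[0,a]$. For AMS, the limit is $(V(a)-V(0))^2$, which is the same expression with the $\ell^1$ norm in place of the $\ell^2$ norm. We conclude that, in this regime:
\begin{enumerate}
\item[(i)] splitting along a scalar reaction coordinate is never optimal when $d\ge2$;
\item[(ii)] it loses a factor at most $d$, and exactly $d$ when $V$ is symmetric and the $a_i$ are equal.
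\end{enumerate}

These statements have two limitations. They concern the idealized setting and count only conditional samples. Moreover, one run of our algorithm visits a grid whose size is exponential in $d$. For fixed $d$, we show that this overhead is negligible as the thresholds grow, even at a fixed precision (Corollary~\ref{cor:fixed}). We do not know whether the order in \eqref{eq:main1} can be reached with runs of length polynomial in $d$.

We now turn to earlier work. The analyses of idealized AMS in \cite{GHM,BLR,BGT,Bre} all use scalar levels. The variant with one resampled particle is known to be asymptotically efficient among the estimators built on its Poisson count \cite{GHM,Wal}, and the idealized variance is a lower bound for implementations by Markov kernels \cite{CG16}. In a discrete setting, Adar \cite{Ada} proved that order $d^2/\epsilon^2$ samples are necessary to estimate the mass of a point of $\{0,1\}^d$, if coordinates can only be conditioned in a fixed order. Chen, Chen, Liu and Zhang \cite{CCLZ} obtain subquadratic running times for the partition functions of certain spin systems, using the local structure of these models. Combining samples from overlapping conditioned laws is the subject of biased sampling \cite{GVW} and of stratification \cite{DTVW}. Geodesics appear in the path sampling of Gelman and Meng \cite{GM}, for the Fisher metric of a smooth family. That metric is not defined here, since the support of $\mu_x$ moves with $x$. We know of no previous upper or lower bound of the form \eqref{eq:main1} or \eqref{eq:main2}.

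The proofs have three ingredients.
\begin{enumerate}
\item[(i)] The increasing sequence of levels is replaced by a \emph{flow} from $0$ to $a$ on a grid of levels. Every flow gives an unbiased estimator, in which AMS only serves to compute rough weights.
\item[(ii)] For \eqref{eq:main1}, the flow is that of a Markov chain on the levels. It is chosen so that the variance of one sample is exactly the rate of decrease of a bounded potential. This is why no independence is needed. The chain is close in spirit to the localization schemes of Chen and Eldan \cite{CE}.
\item[(iii)] The lower bounds come from the Cram\'er--Rao inequality, applied to tilts whose variance is bounded under every $\mu_x$. The duality between tilts and flows is in the spirit of Elfving's theorem on optimal designs \cite{Elf}.
\end{enumerate}

Section~\ref{sec:algo} describes the algorithm. In Section~\ref{sec:unbiased}, we prove that it is unbiased and compute its asymptotic variance. The results on the cost are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

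\section{The algorithm}\label{sec:algo}

\subsection{Notation and the scalar algorithm}
We set $S(x)=\PP(X>x)$, so that $S(0)=1$ and $S(a)=p$. We write $\mu_x(g)$, $\Var_x$ and $\Cov_x$ for the mean, variance and covariance under $\mu_x$.

We use the following known facts \cite[Sections 3.3 and 5.2]{BLR}, see also \cite{GHM}. Apply idealized AMS, with $m\ge2$ particles of which one is resampled at each iteration, to a positive variable with a continuous distribution function and to a threshold exceeded with probability $P>0$. Then the number $J$ of iterations is Poisson with mean $-m\log P$, and $m+J$ samples are used. The estimator $(1-1/m)^J$ has mean $P$ and variance $P^2(P^{-1/m}-1)$.

For $z\in[0,a]\setminus\{0\}$, this applies to $\min_{i:z_i>0}X_i/z_i$ with threshold $1$, and only requires samples from the laws $\mu_{tz}$, $0\le t\le1$. We call the result an \emph{AMS estimate of $S(z)$ with $m$ particles}. For $z=0$, the estimate is $1$ by convention.

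\subsection{Flows of levels}
Fix an integer $M\ge1$, let $h_i=a_i/M$, and consider the grid $\G=\prod_i\{0,h_i,2h_i,\dots,a_i\}$. There is an edge $z\to z'$ if $z'$ is obtained from $z$ by increasing one coordinate, by any number of steps. A real function $\varphi$ on the edges is a \emph{unit flow} if
\begin{equation}\label{eq:flow}
\sum_{z\to z'}\varphi(z,z')\big(f(z')-f(z)\big)=f(a)-f(0)\qquad\text{for every }f:\G\to\R .
\end{equation}
Negative values are allowed. For any function $\varphi$ on the edges, we set
\begin{equation}\label{eq:sigma}
\sigma_z(\varphi,\mu)^2=\Var_z\Big(\sum_{z':\,z\to z'}\varphi(z,z')\frac{S(z)}{S(z')}\one_{X>z'}\Big),\qquad
\|\varphi\|_\mu=\sum_{z\ne a}\sigma_z(\varphi,\mu).
\end{equation}
Note that $\|\cdot\|_\mu$ is a seminorm.

Fix $p_-\in(0,1)$ and let $\mathcal K$ be the compact set of functions $s:\G\to[p_-,1]$ with $s(0)=1$. A \emph{design} is a continuous map $s\mapsto(\varphi_s,\nu_s)$ on $\mathcal K$, where $\varphi_s$ is a unit flow and $\nu_s$ is a positive function on $\G\setminus\{a\}$.

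\subsection{Description of the algorithm}
The parameters are a design and an integer $n$. We put $m=\lceil n^{2/3}\rceil+1$. All the AMS runs and samples below use fresh randomness.

\begin{algo}\label{algo}
~

\noindent{\bf Pilot:} For each $z\in\G$, let $\tilde S(z)$ be the maximum of $p_-$ and of an AMS estimate of $S(z)$ with $m$ particles. Set $(\varphi,\nu)=(\varphi_{\tilde S},\nu_{\tilde S})$.

\noindent{\bf Weights:} For each $z\ne a$, compute a second AMS estimate $\hat S(z)$ of $S(z)$ with $m$ particles.

\noindent{\bf Sampling:} For each $z\neq a$, draw $n_z=\lceil n\nu(z)\rceil$ samples from $\mu_z$. Let $\bar\psi_z$ be the average over these samples of
\[
\psi_z(X)=\sum_{z':\,z\to z'}\varphi(z,z')\Big(\frac{\tilde S(z)}{\tilde S(z')}\one_{X>z'}-1\Big).
\]
{\bf Output:}
\[
\hat p_n=\tilde S(a)\Big(1+\sum_{z\ne a}\frac{\hat S(z)}{\tilde S(z)}\,\bar\psi_z\Big).
\]
\end{algo}

The estimator is bounded, though not necessarily nonnegative. We denote by $N_n$ the total number of conditional samples, including those used by AMS.

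\section{The estimator $\hat p_n$ is unbiased}\label{sec:unbiased}

\begin{theo}\label{th:unbiased}
For every design, every $n$ and every law satisfying Assumption~\ref{hyp:basic}, $\E[\hat p_n]=p$.
\end{theo}

\begin{proof}
Condition on the pilot and let $R=S/\tilde S$. Since $\mu_z(X>z')=S(z')/S(z)$,
\begin{equation}\label{eq:meanpsi}
\mu_z(\psi_z)=\sum_{z':\,z\to z'}\varphi(z,z')\Big(\frac{R(z')}{R(z)}-1\Big).
\end{equation}
The weight $\hat S(z)/\tilde S(z)$ has mean $R(z)$ and is independent of $\bar\psi_z$. By \eqref{eq:flow} and $R(0)=1$,
\[
\E[\hat p_n\mid\tilde S]=\tilde S(a)\Big(1+\sum_{z\to z'}\varphi(z,z')\big(R(z')-R(z)\big)\Big)=\tilde S(a)R(a)=p.\qedhere
\]
\end{proof}

The weights multiply terms which are almost centered, so they do not contribute to the asymptotic variance.

\begin{propo}\label{prop:var}
As $n\to\infty$, uniformly over the laws such that $p\ge p_-$,
\[
\frac{\E[N_n]}{n}\to\mathcal W:=\sum_{z\ne a}\nu_S(z),\qquad
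\frac{n\Var(\hat p_n)}{p^2}\to\mathcal V:=\sum_{z\ne a}\frac{\sigma_z(\varphi_S,\mu)^2}{\nu_S(z)} .
\]
\end{propo}

\begin{proof}
All the bounds below are uniform in the law. The restriction of $S$ to $\G$ lies in $\mathcal K$, so truncating at $p_-$ does not increase the error of the pilot. Hence $\E|\tilde S(z)-S(z)|^2$ and $\Var(\hat S(z))$ are ${\rm O}(1/m)$. The AMS runs use ${\rm O}(m)={\rm o}(n)$ samples on average. The first limit then follows from the uniform continuity of $s\mapsto\nu_s$.

Since $\E[\hat p_n\mid\tilde S]=p$, and the terms of $\hat p_n$ are independent given the pilot,
\[
\Var(\hat p_n)=\E\sum_{z\ne a}\frac{\tilde S(a)^2}{\tilde S(z)^2}\left(\E[\hat S(z)^2]\,\frac{\Var_z(\psi_z)}{n_z}+\Var(\hat S(z))\,\mu_z(\psi_z)^2\right).
\]
By \eqref{eq:meanpsi}, $\E[\mu_z(\psi_z)^2]={\rm O}(1/m)$. The second term in the parentheses thus contributes ${\rm O}(m^{-2})={\rm o}(1/n)$.

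For the first term, $\E[\hat S(z)^2]=S(z)^2+{\rm O}(1/m)$ and $n_z=n\nu_{\tilde S}(z)(1+{\rm O}(1/n))$. Moreover, $\one_{X>z'}\one_{X>z''}=\one_{X>z'\vee z''}$ with $z'\vee z''\in\G$. So $\Var_z(\psi_z)$ is given by a continuous function of $(S,\tilde S)\in\mathcal K^2$, which equals $\sigma_z(\varphi_S,\mu)^2$ when $\tilde S=S$. We conclude by uniform continuity and boundedness on $\mathcal K^2$.
\end{proof}

\section{Computational cost: results}\label{sec:results}

\subsection{Definition of the optimal cost}
An \emph{algorithm} $\mathcal A$ is any randomized sequential procedure of the following kind. At each step, depending on the past, it either chooses $x\in[0,a]$ and receives a new sample from $\mu_x$, or stops and returns a number $\hat p$. Let $N$ be the number of samples. The algorithm is \emph{unbiased} if $N<\infty$ almost surely and $\E[\hat p]=p$, for every law satisfying Assumption~\ref{hyp:basic}. As in \cite{BLR}, its cost is
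\[
\C(\mathcal A,\mu)=\E[N]\,\frac{\Var(\hat p)}{p^2},
\]
taken to be $+\infty$ if one factor is infinite. Let $\mathcal H$ be the set of laws satisfying Assumptions~\ref{hyp:basic} and~\ref{hyp:hazard}. Let $\mathcal N_\delta(\mu)$ be the set of laws $\mu'$ with $e^{-\delta}\le d\mu'/d\mu\le e^\delta$. We define
\[
\overline\C(\mathcal A,\mu)=\lim_{\delta\downarrow0}\sup_{\mu'\in\mathcal N_\delta(\mu)}\C(\mathcal A,\mu'),\qquad
\C_{\rm loc}(\mu)=\inf_{\mathcal A}\overline\C(\mathcal A,\mu),\qquad
\C_{\max}(a)=\inf_{\mathcal A}\sup_{\mu\in\mathcal H}\C(\mathcal A,\mu),
\]
where the infima are over unbiased algorithms. The neighborhoods $\mathcal N_\delta$ rule out procedures which are efficient at one isolated law.

We first record what a scalar reaction coordinate can achieve, even if the whole vector is observed.

\begin{propo}\label{prop:scalar}
Let $\xi$ be a real function such that $\xi(X)$ has a continuous distribution function and $\{X>a\}=\{\xi(X)>t^*\}$ for some $t^*$. Let $\mathcal A$ be an algorithm which draws its samples from the laws $\mathcal L(X\mid\xi(X)>t)$ instead of the laws $\mu_x$, and which is unbiased on some $\mathcal N_\delta(\mu)$. Then $\overline\C(\mathcal A,\mu)\ge(\log p)^2$.
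\end{propo}

\subsection{Bounded hazard rates}
Set $K(a)=\sum_i(a_i^2+a_i)$.

\begin{theo}\label{th:hazard}
For every $d\ge1$ and every $a\in(0,\infty)^d$,
\begin{equation}\label{eq:hazard}
\frac{e}{e+1}K(a)\le\sum_{i=1}^d\frac{a_i^2}{1-e^{-a_i}}\le\C_{\max}(a)\le\min\left\{4K(a),\ \Big(\sqrt{K(a)}+\sqrt{|a|_1\log d}\Big)^2\right\}.
\end{equation}
The upper bounds are achieved, up to an arbitrarily small error, by Algorithm~\ref{algo} with a design depending only on $a$ and on that error. Moreover:
\begin{enumerate}
\item[(i)] $\C_{\max}(a)\sim|a|_2^2$ whenever $|a|_2^2/\big(|a|_1(1+\log d)\big)\to\infty$;
\item[(ii)] for $a=(A/d,\dots,A/d)$, one has $\lim_{A\to\infty}\liminf_{d\to\infty}\C_{\max}(a)/K(a)=4$.
\end{enumerate}
\end{theo}

For $d=1$, the last bound in \eqref{eq:hazard} is $a^2+a$, the cost \eqref{eq:AMS} of AMS for an exponential variable.

The cost describes the limit $\epsilon\to0$. For high thresholds, the gain is already present at any fixed precision.

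\begin{cor}\label{cor:fixed}
Fix $d$ and $\bar a\in(0,\infty)^d$, and let $a=T\bar a$. For every $\epsilon\in(0,1]$, there is an unbiased algorithm such that, for all $\mu\in\mathcal H$,
\[
\Var(\hat p)\le\epsilon^2p^2\qquad\text{and}\qquad\E[N]\le(1+{\rm o}(1))\frac{|a|_2^2}{\log(1+\epsilon^2)},
\]
where ${\rm o}(1)\to0$ as $T\to\infty$, uniformly in $\epsilon$ and $\mu$.
\end{cor}

For the same guarantee, AMS with one resampled particle needs more than $|a|_1^2/\log(1+\epsilon^2)$ samples in the worst case. By \eqref{eq:hazard}, every unbiased algorithm needs at least $|a|_2^2/\epsilon^2$.

\subsection{The low temperature limit}
Let $V$ be of class $C^1$ on $[0,\infty)^d$, with $\kappa\le\partial_iV\le1/\kappa$ for some $\kappa>0$. Let $\mu^\beta$ be the law on $(0,\infty)^d$ with density proportional to $e^{-\beta V}$. For a $C^1$ path $\omega:[0,1]\to[0,a]$, set
\[
\operatorname{len}(\omega)=\int_0^1\Big(\sum_i\partial_iV(\omega(t))^2\omega_i'(t)^2\Big)^{1/2}dt .
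\]
We denote by $\dist$ the associated distance on $[0,a]$. The paths need not be monotone.

\begin{theo}\label{th:geodesic}
As $\beta\to\infty$, one has $-\log p=\beta(V(a)-V(0))+{\rm O}(1)$ and
\[
\C_{\rm loc}(\mu^\beta)\sim\beta^2\dist(0,a)^2 .
\]
\end{theo}

\begin{rem}
The Cauchy--Schwarz inequality gives $\dist(0,a)\ge(V(a)-V(0))/\sqrt d$. If $V$ is symmetric and the $a_i$ are equal, the diagonal achieves this value. For any $V$ and $d\ge2$, the segment from $0$ to $a$ has length strictly less than $V(a)-V(0)$. Together with Proposition~\ref{prop:scalar}, this justifies the two conclusions drawn from \eqref{eq:main2}.
\end{rem}

\section{Proof of the cost estimates}\label{sec:proofs}

We prove the upper bounds of Theorem~\ref{th:hazard} in Section~\ref{sec:upper}, and Corollary~\ref{cor:fixed} in Section~\ref{sec:fixed}. Section~\ref{sec:lower} contains a general lower bound, from which we deduce Proposition~\ref{prop:scalar} and the rest of Theorem~\ref{th:hazard}. Section~\ref{sec:geo} treats the low temperature limit.

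\subsection{A Markov chain on the levels}\label{sec:upper}
Take $p_-=e^{-|a|_1}$, so that $p\ge p_-$ on $\mathcal H$. Fix $c_1,\dots,c_d>0$ and $\gamma\ge0$, to be chosen later. For a positive grid value $u$ of the coordinate $i$, set
\[
w_i(u)=e^{h_i}-1\quad\text{if }u<a_i,\qquad w_i(a_i)=e^{h_i}.
\]
If the edge $z\to z'$ raises the coordinate $i$ to $u$, let $w(z,z')=c_iw_i(u)$.

For $s\in\mathcal K$, let $(Z_t)_{t\ge0}$ be the Markov chain started from $0$ which jumps along $z\to z'$ at rate $w(z,z')s(z')/s(z)$. It is absorbed at $a$ after finitely many jumps, at a time $\tau$. For $z\ne a$, define
\[
G_\gamma(z)=\int_0^\infty e^{-\gamma t}\,\PP(Z_t=z)\,dt,\qquad
\varphi_s(z,z')=G_0(z)\,w(z,z')\frac{s(z')}{s(z)},\qquad\nu_s=G_\gamma .
\]
The number $\varphi_s(z,z')$ is the probability that the chain uses the edge $z\to z'$, so $\varphi_s$ is a unit flow. The function $G_\gamma$ is positive and depends continuously on $s$. We have therefore defined a design.

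From now on, $\mu\in\mathcal H$, $s=S$, and $\mathcal Q$ is the generator of the chain. Let
\[
H(X)=\sum_ic_i\sum_{u}w_i(u)\one_{X_i\le u},\qquad D(z)=\mu_z(H),\qquad v(z)=\Var_z(H),
\]
where $u$ runs over the positive grid values of the coordinate $i$. Note that $D(a)=v(a)=0$. Finally, set $r_i(z)=a_i-z_i$ and $\vartheta=\max_i(e^{h_i}-1)/h_i$, which tends to $1$ as $M\to\infty$.

\begin{lemme}\label{lem:chain}
Let $\mathcal E$ be a standard exponential variable. Then:
\begin{enumerate}
\item[(i)] $\sigma_z(\varphi_S,\mu)^2=G_0(z)^2v(z)$ and $\mathcal QD=-v$;
\item[(ii)] $0\le D\le\vartheta\sum_ic_ir_i$;
\item[(iii)] for every nondecreasing $F:[0,a_i]\to\R$, one has $\mathcal Q(F\circ r_i)\le c_i\,\E\big[F((r_i-\mathcal E)_+)-F(r_i)\big]$.
\end{enumerate}
\end{lemme}

\begin{proof}
Let $O_z=\sum_{z':z\to z'}w(z,z')\one_{X>z'}$. On $\{X>z\}$, the sum $H+O_z$ is constant. The variable appearing in \eqref{eq:sigma} is $G_0(z)O_z$, which gives the first identity. Next,
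\[
\frac{S(z')}{S(z)}\big(D(z')-D(z)\big)=\Cov_z(H,\one_{X>z'}).
\]
Multiplying by $w(z,z')$ and summing over $z'$ gives $\mathcal QD(z)=\Cov_z(H,O_z)=-v(z)$. This proves (i).

Fix $z$ and $i$, and write $h=h_i$ and $r_i(z)=Jh$. The case $J=0$ is trivial, so let $J\ge1$. For $1\le j\le J$, set $w_j=w_i(z_i+jh)$ and $q_j=\mu_z(X_i>z_i+jh)$. Assumption~\ref{hyp:hazard} gives $q_j\ge e^{-jh}$, and the weights were chosen so that
\[
w_je^{-jh}=\PP\big(\min(\lceil\mathcal E/h\rceil,J)=j\big).
\]
The contribution of the coordinate $i$ to $D(z)$ is therefore
\[
c_i\sum_jw_j(1-q_j)\le c_i\Big(\sum_jw_j-1\Big)=c_iJ(e^h-1)\le\vartheta c_ir_i(z),
\]
which gives (ii). Lastly, $\mathcal Q(F\circ r_i)(z)=c_i\sum_jw_jq_j\big(F(Jh-jh)-F(Jh)\big)$. The differences are nonpositive, so replacing $q_j$ by $e^{-jh}$ gives an upper bound. Since $h\lceil\mathcal E/h\rceil\ge\mathcal E$, (iii) follows.
\end{proof}

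Let $U(t)=\E[D(Z_t)]$. By (i), $U'(t)=-\E[v(Z_t)]$. The Cauchy--Schwarz inequality gives
\[
G_0(z)^2\le G_\gamma(z)\int_0^\infty e^{\gamma t}\,\PP(Z_t=z)\,dt .
\]
The limits in Proposition~\ref{prop:var} thus satisfy
\begin{equation}\label{eq:VW}
\mathcal W=\E\int_0^\tau e^{-\gamma t}dt,\qquad\mathcal V\le-\int_0^\infty e^{\gamma t}U'(t)\,dt .
\end{equation}

\medskip\noindent{\bf First upper bound.} Take $\gamma=1/2$ and $c_i=1+a_i$. Apply (iii) with $F(r)=r$, and use $1-e^{-r}\ge r/(1+r)$:
\[
\mathcal Qr_i\le-c_i(1-e^{-r_i})\le-r_i .
\]
Hence $\E[r_i(Z_t)]\le a_ie^{-t}$, and (ii) gives $U(t)\le\vartheta K(a)e^{-t}$. Integrating by parts in \eqref{eq:VW},
\[
\mathcal W\le2,\qquad\mathcal V\le U(0)+\frac12\int_0^\infty e^{t/2}U(t)\,dt\le2\vartheta K(a).
\]
The convergence in Proposition~\ref{prop:var} is uniform on $\mathcal H$. Letting $n\to\infty$ and then $M\to\infty$, we obtain $\C_{\max}(a)\le4K(a)$.

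\medskip\noindent{\bf Second upper bound.} Take $\gamma=0$ and $c_i=1+a_i+\lambda$, with $\lambda>0$. Fix $i$ and let $\alpha=\lambda/(1+a_i)$. Define $F(0)=1$ and $F(r)=(1+\alpha)e^{\alpha r}$ for $r>0$. A direct integration gives $\E[F((r-\mathcal E)_+)]=e^{\alpha r}$ for $r>0$. By (iii), on $\{r_i>0\}$,
\[
\mathcal Q(F\circ r_i)\le-\frac{c_i\alpha}{1+\alpha}F(r_i)=-\lambda F(r_i).
\]
Let $\tau_i$ be the time at which $r_i(Z_t)$ vanishes. The process $e^{\lambda t}F(r_i(Z_t))$ stopped at $\tau_i$ is a supermartingale, so
\[
\E[e^{\lambda\tau_i}]\le F(a_i)\le e^{\alpha(1+a_i)}=e^\lambda .
\]
Since $\tau=\max_i\tau_i$, Jensen's inequality gives $e^{\lambda\E[\tau]}\le d\,e^\lambda$. With \eqref{eq:VW} and (ii), we get
\begin{equation}\label{eq:second}
\mathcal W\le1+\frac{\log d}{\lambda},\qquad\mathcal V\le D(0)\le\vartheta\big(K(a)+\lambda|a|_1\big).
\end{equation}
The infimum over $\lambda$ of the product of these bounds is $\vartheta\big(\sqrt{K(a)}+\sqrt{|a|_1\log d}\big)^2$. We conclude as before. \qed

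\subsection{Fixed precision}\label{sec:fixed}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Fix $\eta>0$, and then $\rho$ large. Apply \eqref{eq:second} and Proposition~\ref{prop:var} to the threshold $b=\rho\bar a$. We obtain a design and two constants $\mathcal V_0,\mathcal W_0$, with $\mathcal V_0\mathcal W_0\le(1+\eta)|b|_2^2$, which have the following property. For all large $n$ and all laws satisfying Assumptions~\ref{hyp:basic} and~\ref{hyp:hazard} with threshold $b$, Algorithm~\ref{algo} has relative variance at most $\mathcal V_0/n$ and uses at most $n\mathcal W_0$ samples on average.

Let $J=\lfloor T/\rho\rfloor$ and write
\[
p=\frac{S(a)}{S(Jb)}\prod_{j=0}^{J-1}\frac{S((j+1)b)}{S(jb)} .
\]
If $\mu\in\mathcal H$, the law of $X-jb$ under $\mu_{jb}$ satisfies both assumptions with threshold $b$. Estimate each of the $J$ factors of the product by Algorithm~\ref{algo}. Estimate the remaining factor, which is at least $e^{-|b|_1}$ on $\mathcal H$, by AMS with $n$ particles. Use independent runs. The product $\hat p$ of the estimates is unbiased for every law, and on $\mathcal H$,
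\[
1+\frac{\Var(\hat p)}{p^2}\le\exp\Big(\frac{J\mathcal V_0+|b|_1}{n}\Big),\qquad\E[N]\le n\big(J\mathcal W_0+1+|b|_1\big).
\]
Choose $n=\lceil(J\mathcal V_0+|b|_1)/\log(1+\epsilon^2)\rceil$, which tends to infinity with $T$, uniformly in $\epsilon\le1$. Then $\Var(\hat p)\le\epsilon^2p^2$. Since $J|b|_2\le|a|_2$, we also have $\E[N]\log(1+\epsilon^2)\le(1+\eta+{\rm o}(1))|a|_2^2$. As $\eta$ is arbitrary, the result follows.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}
For sequential procedures, the Cram\'er--Rao inequality may fail at exceptional parameters \cite{SW}. We prove the version that we need.

\begin{lemme}\label{lem:CR}
Let $\mathcal A$ draw its samples from laws $\mathcal L(X\mid X\in B)$, with $B$ in some family $\mathcal B$ of sets of positive probability. Assume that $\mathcal A$ is unbiased on some $\mathcal N_{\delta_0}(\mu)$. Let $g$ be a bounded function such that, under $\mu$, $\Var(g(X)\mid X\in B)\le1$ for all $B\in\mathcal B$. Then
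\[
\overline\C(\mathcal A,\mu)\ge\big(\mu_a(g)-\mu(g)\big)^2 .
\]
\end{lemme}

\begin{proof}
We may assume that $g$ is not constant. Fix $\delta\le\delta_0$, and let $\mu^{(\theta)}$ be proportional to $e^{\theta g}\mu$, for $\theta$ in $I=(0,\delta/(\sup g-\inf g))$. These laws belong to $\mathcal N_\delta(\mu)$. Their conditional laws have densities at most $e^\delta$ with respect to those of $\mu$, so the conditional variances of $g$ are at most $e^\delta$. The relative entropy between the conditional laws on $B$ for two parameters $\theta,\theta'\in I$ is then at most $e^\delta(\theta-\theta')^2/2$.

Let $P_\theta$ be the law of a complete run under $\mu^{(\theta)}$. Let $p(\theta)$ and $W(\theta)$ be the mean and the variance of $\hat p$ under $P_\theta$. We may assume that $W(\theta)$ and $\E_\theta[N]$ are finite on $I$. The log-likelihood ratio of a run is a sum of $N$ uniformly bounded terms, so Wald's identity gives
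\[
{\rm KL}(P_\theta\|P_{\theta'})\le\tfrac12e^\delta(\theta-\theta')^2\,\E_\theta[N].
\]
Let $f,f'$ be densities of $P_\theta,P_{\theta'}$ for a common dominating measure. Set $f_t=f'+t(f-f')$ and $\Delta=p(\theta)-p(\theta')$. The variance of $\hat p$ under $f_t$ is at most $\max(W(\theta),W(\theta'))+\Delta^2$. By Taylor's formula and the Cauchy--Schwarz inequality,
\[
{\rm KL}(P_\theta\|P_{\theta'})=\int_0^1(1-t)\int\frac{(f-f')^2}{f_t}\,dt\ge\frac{\Delta^2}{2\big(\max(W(\theta),W(\theta'))+\Delta^2\big)} .
\]
The graph of $W$ is an uncountable subset of $\R^2$, so one of its points is not isolated. Hence there are $\theta\in I$ and $\theta_k\to\theta$, with $\theta_k\ne\theta$, such that $W(\theta_k)\to W(\theta)$. Taking $\theta'=\theta_k$ in the two inequalities above and passing to the limit, we get $p'(\theta)^2\le e^\delta\,W(\theta)\,\E_\theta[N]$.

By unbiasedness, $p(\theta)=\mu^{(\theta)}(X>a)$, so that $p'(\theta)/p(\theta)=\mu^{(\theta)}_a(g)-\mu^{(\theta)}(g)$. It remains to let $\delta\to0$.
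\end{proof}

For $\ell\geq0$, let $g_\ell(y)=\min(y,\ell)+\one_{y>\ell}$. If $\mathcal E$ is standard exponential, then $g_\ell(\mathcal E)$ has mean $1$ and variance $1-e^{-\ell}$. By the lack of memory, for every $r\ge0$,
\begin{equation}\label{eq:gl}
\Var\big(g_\ell(\mathcal E)\mid\mathcal E>r\big)\le1-e^{-\ell},\qquad
\E[g_\ell(\mathcal E)\mid\mathcal E>\ell]-\E[g_\ell(\mathcal E)]=\ell .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
Let $\Lambda(t)=-\log\PP(\xi(X)>t)$. Then $\mathcal E=\Lambda(\xi(X))$ is standard exponential, and $\{\xi(X)>t\}=\{\mathcal E>\Lambda(t)\}$ almost surely. Apply Lemma~\ref{lem:CR} to $g_\ell(\mathcal E)$ with $\ell=-\log p$, and use \eqref{eq:gl}.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:hazard}]
Let $\mu$ be the law of $d$ independent exponential variables with rate $\rho<1$. For $\mu'\in\mathcal N_\delta(\mu)$, we have $\mu'_x(X_i\le x_i+s)\le e^{2\delta}\rho s$. Cutting $[x_i,x_i+s]$ into small intervals shows that $\mu'\in\mathcal H$ as soon as $e^{2\delta}\rho\le1$. Therefore $\C_{\max}(a)\ge\C_{\rm loc}(\mu)$.

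The coordinates remain independent under every $\mu_x$. Let $\ell_i=\rho a_i$ and $\Sigma=\sum_i\ell_i^2/(1-e^{-\ell_i})$. By \eqref{eq:gl}, the function
\[
g(X)=\Sigma^{-1/2}\sum_i\frac{\ell_i}{1-e^{-\ell_i}}\,g_{\ell_i}(\rho X_i)
\]
satisfies $\Var_x(g)\le1$ for all $x$, and $\mu_a(g)-\mu(g)=\Sigma^{1/2}$. Lemma~\ref{lem:CR} and the limit $\rho\to1$ give the second inequality in \eqref{eq:hazard}. The first one follows from
\[
(1+\ell)(1-e^{-\ell})=\ell+\int_0^\ell se^{-s}ds\le(1+e^{-1})\ell .
\]
Assertion (i) is immediate from \eqref{eq:hazard}.

For (ii), let $Y=\sum_i\one_{X_i\le a_i}$ and $f(k)=\sum_{j=1}^kj^{-1/2}$. Under $\mu_x$, $Y$ is a sum of independent Bernoulli variables, with parameters $\pi_i$ say. Let $Y^{(i)}$ be this sum without its $i$-th term. By the Efron--Stein inequality,
\[
\Var_x(f(Y))\le\sum_i\pi_i\,\mu_x\Big(\frac1{Y^{(i)}+1}\Big)=\mu_x\Big(\sum_i\frac{\one_{X_i\le a_i}}{\max(Y,1)}\Big)\le1 .
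\]
Since $Y=0$ under $\mu_a$, Lemma~\ref{lem:CR} gives $\C_{\max}(a)\ge\mu(f(Y))^2$. Take $a_i=A/d$, and let $\rho\to1$ and then $d\to\infty$. Then $K(a)\to A$, and $Y$ converges in law to a Poisson variable $Y_A$ with mean $A$. By Fatou's lemma,
\[
\liminf_{d\to\infty}\frac{\C_{\max}(a)}{K(a)}\ge\frac{\E[f(Y_A)]^2}{A}.
\]
As $f(k)\ge2\sqrt{k+1}-2$ and $Y_A/A\to1$ in probability, the lower limit of the right-hand side as $A\to\infty$ is at least $4$. The reverse inequality is contained in \eqref{eq:hazard}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:geodesic}}\label{sec:geo}
Under $\mu^\beta_x$, the vector $Y=\beta(X-x)$ has a density on $(0,\infty)^d$ proportional to
\[
\exp\big(-\beta(V(x+y/\beta)-V(x))\big).
\]
This function lies between $e^{-|y|_1/\kappa}$ and $e^{-\kappa|y|_1}$. For each $y$, it converges to $e^{-\nabla V(x)\cdot y}$, uniformly in $x\in[0,a]$. The expansion of $\log p$ follows from the two-sided bound, and dominated convergence gives:

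\smallskip
$(\ast)$ \emph{Uniformly in $x\in[0,a]$, the law of $Y$ converges in total variation, and its moments converge, to those of independent exponential variables with rates $\partial_iV(x)$.}

\medskip\noindent{\bf Lower bound.}
The function $\Phi_0=\dist(0,\cdot)$ is Lipschitz on $[0,a]$ and satisfies $\sum_i(\partial_i\Phi_0/\partial_iV)^2\le1$ almost everywhere. Fix $\eta>0$. Compose $\Phi_0$ with a homothety centered at $a/2$, of ratio slightly less than $1$. Then mollify it, and cut it off outside a neighborhood of $[0,a]$. Since $\nabla V$ is continuous, this produces a smooth compactly supported $\Phi$ such that
\[
\sum_i\Big(\frac{\partial_i\Phi}{\partial_iV}\Big)^2\le1+\eta\ \text{ on }[0,a],\qquad\Phi(a)-\Phi(0)\ge\dist(0,a)-\eta .
\]
Under $\mu^\beta_x$, we have $\beta\Phi(X)=\beta\Phi(x)+\nabla\Phi(x)\cdot Y+{\rm O}(|Y|^2/\beta)$. By $(\ast)$, for large $\beta$, $\Var_x(\beta\Phi)\le1+2\eta$ for all $x\in[0,a]$. Also,
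\[
\mu^\beta_a(\beta\Phi)-\mu^\beta(\beta\Phi)=\beta(\Phi(a)-\Phi(0))+{\rm O}(1).
\]
Lemma~\ref{lem:CR}, applied to $\beta\Phi/\sqrt{1+2\eta}$, gives $\liminf\beta^{-2}\C_{\rm loc}(\mu^\beta)\ge\dist(0,a)^2$ after letting $\eta\to0$.

\medskip\noindent{\bf Upper bound.}
We first observe that, for any law $\mu$, any grid and any unit flow $\varphi$,
\begin{equation}\label{eq:len}
\C_{\rm loc}(\mu)\le\|\varphi\|_\mu^2 .
\end{equation}
Indeed, take $p_-=p/2$ and the constant design given by $\varphi$ and $\nu(z)=\sigma_z(\varphi,\mu)+\eta$. The limit $\mathcal V\mathcal W$ of Proposition~\ref{prop:var} is uniform and depends continuously on $S$. At $\mu$, it is at most $\|\varphi\|_\mu(\|\varphi\|_\mu+\eta|\G|)$. Letting $\eta\to0$ proves \eqref{eq:len}.

It remains to build a flow along a given path. We do so first in the limiting product model. Measure levels in grid units, and let $b\in(0,1)^d$. Denote by $\|\cdot\|_b$ the seminorm \eqref{eq:sigma} obtained when $S(y)$ is proportional to $\prod_ib_i^{y_i}$ for $y\in\mathbb Z^d$. In this model, the numbers $\Gamma_i$ of grid steps by which a sample exceeds its level are independent, with $\PP(\Gamma_i\ge j)=b_i^j$ and $\Var(\Gamma_i)=b_i/(1-b_i)^2$. A flow from one probability measure to another is defined as in \eqref{eq:flow}, with the difference of the two integrals of $f$ on the right-hand side.

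\begin{lemme}\label{lem:local}
Let $b$ range over a compact subset of $(0,1)^d$. For $z,k\in\mathbb Z^d$, there is a flow $\varphi$ from $z$ to $z+k$, supported in the box with these opposite corners, such that
\[
\|\varphi\|_b\le\Big(\sum_ik_i^2\frac{(1-b_i)^2}{b_i}\Big)^{1/2}+C\sqrt{|k|_1}.
\]
The constant $C$ depends only on $d$ and on the compact set. For fixed $k$, the values of $\varphi$ are bounded uniformly in $b$ and $z$.
\end{lemme}

\begin{proof}
Let $c_i=|k_i|(1-b_i)^2/b_i$. Consider independent chains $Z^i$ on the sides of the box. The chain $Z^i$ starts from the lower end of its side, and makes each jump of size $j\ge1$ at rate $c_ib_i^j$, provided that it does not go beyond the upper end.

Without this proviso, the displacement at time $1$ would be compound Poisson, with mean $|k_i|$ and variance $c_i\sum_jj^2b_i^j={\rm O}(|k_i|)$. This variance is also the expected sum of the squares of the jumps. If no jump is refused before time $1$, the two processes coincide. If one is refused, the distance from $Z^i_1$ to the upper end is less than the size of that jump. The expected distance from $Z^i_1$ to the upper end is therefore ${\rm O}(\sqrt{|k_i|})$.

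Let $\pi_t$ be the law of the vector whose $i$-th coordinate is $Z^i_t$ if $k_i\ge0$, and $Z^i_{1-t}$ if $k_i<0$. If $\mathcal Q_i$ is the generator of $Z^i$, then $\frac{d}{dt}\pi_t(f)=\sum_i\operatorname{sgn}(k_i)\pi_t(\mathcal Q_if)$, because $\pi_t$ is a product measure. With $G=\int_0^1\pi_t\,dt$, the formula
\[
\varphi_0(y,y+je_i)=\operatorname{sgn}(k_i)\,c_i\,b_i^j\,G(y)
\]
thus defines a flow from $\pi_0$ to $\pi_1$ on the edges of the box.

For this flow, the variable in \eqref{eq:sigma} at the level $y$ is $G(y)\sum_i\operatorname{sgn}(k_i)c_i\min(\Gamma_i,J_i)$, where $J_i$ is the distance from $y_i$ to the upper end. Truncation does not increase a variance, and $\sum_yG(y)=1$. Hence
\[
\|\varphi_0\|_b^2\le\sum_i\frac{c_i^2b_i}{(1-b_i)^2}=\sum_ik_i^2\frac{(1-b_i)^2}{b_i}.
\]

Finally, join $z$ to $\pi_0$, and $\pi_1$ to $z+k$, by mixtures of shortest nearest-neighbor paths. An edge crossed downwards carries the value $-1$. These paths have expected length ${\rm O}(\sqrt{|k|_1})$, and each of their edges has bounded seminorm. Adding these two flows to $\varphi_0$ gives $\varphi$. The boundedness of its values is clear from the construction.
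\end{proof}

Let $\omega$ be a $C^1$ path from $0$ to $a$ in $[0,a]$. Fix a small $h>0$ and a large integer $Q$, and take the grid with $M=\lceil\beta/h\rceil$. Round down to the grid the points $\omega(t_j)$, where $t_j=\min(jQ/M,1)$ for $0\le j\le\lceil M/Q\rceil$. This gives levels $z^j$ going from $0$ to $a$. In grid units, the increments $k^j=z^{j+1}-z^j$ are ${\rm O}(Q)$. Except for the last one, they satisfy
\[
k^j_i=Q\,\omega_i'(t_j)/a_i+{\rm O}(1)
\]
for large $\beta$.

Join $z^j$ to $z^{j+1}$ by the flow $\varphi^j$ of Lemma~\ref{lem:local}, with $b_i=\exp(-ha_i\partial_iV(\omega(t_j)))$. For this choice,
\[
\frac{1-b_i}{\sqrt{b_i}}=ha_i\,\partial_iV(\omega(t_j))\,(1+{\rm O}(h^2)).
\]
The box of $\varphi^j$ has a bounded number of points. By $(\ast)$, the ratios of the values of $S$ on this box converge to those of the product model as $\beta\to\infty$, uniformly in $j$. Hence $\|\varphi^j\|_{\mu^\beta}=\|\varphi^j\|_b+{\rm o}(1)$, uniformly in $j$. Except for the last flow, whose seminorm is bounded, we obtain
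\[
\|\varphi^j\|_{\mu^\beta}\le(1+{\rm O}(h^2))\,hQ\Big(\sum_i\partial_iV(\omega(t_j))^2\omega_i'(t_j)^2\Big)^{1/2}+C'\sqrt Q+{\rm o}(1),
\]
where $C'$ does not depend on $Q$ or $\beta$.

The sum $\varphi=\sum_j\varphi^j$ is a unit flow. It has $\lceil M/Q\rceil\sim\beta/(hQ)$ terms. By the triangle inequality and the convergence of Riemann sums,
\[
\limsup_{\beta\to\infty}\frac{\|\varphi\|_{\mu^\beta}}{\beta}\le(1+{\rm O}(h^2))\operatorname{len}(\omega)+\frac{C'}{h\sqrt Q}.
\]
Insert this bound in \eqref{eq:len}, let $Q\to\infty$ and then $h\to0$, and take the infimum over $\omega$. This gives $\limsup\beta^{-2}\C_{\rm loc}(\mu^\beta)\le\dist(0,a)^2$, and completes the proof of Theorem~\ref{th:geodesic}. \qed

\end{document}
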